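# On the generator width needed for Nash equilibrium in moment-matching GANs with strided discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

A moment-matching GAN trained on finitely many samples of a stationary Gaussian process can have no Nash equilibrium when its discriminator is not translation invariant. We ask whether the generator can repair this by using more noise channels, which keeps it stationary and does not change the distributions it represents. For $n$ samples of length $d$ and a quadratic convolutional discriminator of stride $s\ge2$, we show that it can, and that the number of channels required is of order $\min(n,s+\log d)$. When $s\ll\log d\ll n$, there is a sharp threshold at $\frac14\log d$ channels. Counting parameters against moments predicts about $s/2$ channels. This is too small by an unbounded factor for small strides, and by a constant factor for large strides and samples. Some width makes equilibria exist and all be consistent if and only if $n\gg s+\log d$. We also prove local convergence of gradient descent-ascent.

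## 1 Introduction

Generative Adversarial Networks (GANs) fit a generator by playing it against a discriminator (Goodfellow et al., 2014). The game may have no Nash equilibrium when the data distribution is not realizable (Farnia and Ozdaglar, 2020). Approximate equilibria can be recovered by enlarging the generator until it represents mixtures (Arora et al., 2017). Zhang (2022) found a different obstruction, which comes from finite samples and occurs in realizable models. In that work a stationary Gaussian process is learned by filtering one white noise. A translation-invariant quadratic discriminator gives consistent Nash equilibria, whereas the discriminator $|\langle\beta,x\rangle|^2$ almost surely gives none. Other work on invariant GANs concerns divergences and statistical error (Birrell et al., 2022; Chen et al., 2023).

These two discriminators are the extreme members of one family: convolutions of stride $1$ and of stride $d$, where $d$ is the signal length. Practical discriminators use strides in between (Radford et al., 2016). Zhang (2022, Section 3.1) remarks that a generator restoring equilibrium by exact matching would have to be non-stationary, because the empirical covariance of the data is not Toeplitz. However, the empirical covariance of a stationary generator is not Toeplitz either, and extra noise channels give the generator some control over it. How many channels compensate for a given stride?

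We answer this question as follows. The *width* $w$ is the number of channels, $s\ge2$ is the stride, and $n$ is the sample size.

- Nash equilibria appear at a width of order $\min(n,s+\log d)$ (Theorem 1). At stride $1$, one channel always suffices.
- For $s\ll\log d\ll n$, they appear at $w=(\frac14+o(1))\log d$, whatever the stride (Theorem 2).
- The generator has as many parameters as there are moments once $w\ge(s+1)/2$. For large strides and $n\to\infty$, even $(\frac12+c)s$ channels are not enough (Theorem 3).
- Some width makes equilibria exist and all be consistent exactly when $n\gg s+\log d$ (Theorem 4).

We reduce the game to finding one vector in each of several random subspaces, with a prescribed Gram matrix. The closest work on such systems that we know is by Montanari and Subag (2023). They show that constant terms can make random equations unsolvable even when there are more unknowns than equations. Their equations are independent and rotation invariant on one sphere. Ours live on a product of spheres and each involves two factors, so their results do not apply.

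Our logarithmic lower bound compares two classical quantities: the largest sample correlation (Jiang, 2004) and the largest canonical correlation (Wachter, 1980). The upper bounds choose vectors one at a time, as Lovász et al. (1989) do for orthogonal representations. To reach the sharp constant we build each vector from orthogonal increments, an idea taken from the Lanczos method and from Subag (2021).

Section 2 defines the game and gives the reduction. Section 3 proves the existence and consistency results. Section 4 treats gradient descent-ascent, and Section 5 states what remains open.

**Notations.** Signals are indexed by $\mathbb Z_d$, $\star$ is circular convolution, and $\hat x(k)=\sum_u x(u)e^{-2\pi iku/d}$. A bar denotes complex conjugation, $\langle x,y\rangle=\bar x^\top y$ and $\tilde x(u)=\overline{x(-u)}$. Vectors carry the Euclidean norm and matrices the spectral norm. $P_F$ is the orthogonal projection on $F$, and $\mathbb K$ is $\mathbb R$ or $\mathbb C$. Logarithms are natural. Unless otherwise stated, $c,C>0$ are absolute constants that may change from line to line.

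## 2 Preliminaries

### 2.1 Moment-matching GANs with width and stride

The data are $X=\alpha^\circ\star Z^\circ$, where $Z^\circ\sim\mathcal N(0,I_d)$ and $\hat\alpha^\circ(k)\ne0$ for all $k$. The generator of width $w$ is
$$g_\alpha(Z)=\sum_{j=1}^w\alpha_j\star Z^j,\qquad\alpha\in\mathcal A=(\mathbb R^d)^w,$$
where $Z^1,\dots,Z^w$ are independent copies of $Z^\circ$. Write $\hat\alpha(k)=(\hat\alpha_j(k))_j\in\mathbb C^w$. The output is a stationary Gaussian process with power spectrum $\|\hat\alpha(k)\|^2$. Thus all widths represent the same distributions.

Let $s$ divide $d$ and put $p=d/s$. The discriminator of stride $s$ is
$$f_\beta(x)=\Big(\sum_{u\in s\mathbb Z_d}|\beta_\ell\star x(u)|^2\Big)_{1\le\ell\le m}.$$
Its parameter set $\mathcal B$ is either $(\mathbb K^d)^m$ with any $m\ge1$, or the unit ball of $\mathbb R^d$ with $m=1$. For $s=1$ this includes the convolutional discriminator of Zhang (2022). For $s=d$ it includes the real and complex discriminators of that paper.

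The generator minimizes, and the discriminator maximizes,
$$V_n(\alpha,\beta)=\|\mathbb E_nf_\beta(X)-\mathbb E_nf_\beta(g_\alpha(Z))\|^2.$$
Here $\mathbb E_n$ averages over $n$ fixed independent samples, and the samples of $X$ are independent of those of $Z$. A pair $(\alpha,\beta)$ is a *Nash equilibrium* if
$$V_n(\alpha,\beta')\le V_n(\alpha,\beta)\le V_n(\alpha',\beta)\qquad\text{for all }\alpha'\in\mathcal A,\ \beta'\in\mathcal B.$$
We write $\mathsf P=\mathsf P(n,d,s,w)$ for the probability that one exists.

### 2.2 Nash equilibrium as a Gram matrix problem

Let $\Sigma_n=\mathbb E_nXX^\top$ and $\Sigma_{\alpha,n}=\mathbb E_ng_\alpha(Z)g_\alpha(Z)^\top$. With $\mathsf T_u$ the translation by $u$, define
$$\Pi_s(A)=\sum_{u\in s\mathbb Z_d}\mathsf T_u^\top A\,\mathsf T_u,\qquad H_\alpha=\Pi_s(\Sigma_n-\Sigma_{\alpha,n}),\qquad\mathcal A_n=\{\alpha:H_\alpha=0\}.$$
The matrix $H_\alpha$ lies in the space $\mathcal S$ of real symmetric matrices commuting with $\mathsf T_s$. Since $\beta\star x(u)=\langle\mathsf T_u\tilde\beta,x\rangle$,
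$$V_n(\alpha,\beta)=\sum_\ell\langle\tilde\beta_\ell,H_\alpha\tilde\beta_\ell\rangle^2.\tag{1}$$

**Proposition 1.** *Almost surely, the set of Nash equilibria is $\mathcal A_n\times\mathcal B$.*

*Proof.* If $H_\alpha=0$, then $V_n(\alpha,\cdot)=0\le V_n$, so $(\alpha,\beta)$ is a Nash equilibrium for every $\beta$.

Suppose that $H_\alpha\neq0$. If $\mathcal B$ is unconstrained, (1) is unbounded in $\beta$. If $\mathcal B$ is the ball, a best response $\beta$ has $V_n(\alpha,\beta)>0$, so $\beta\ne0$. Almost surely the first sample of $Z^1$ has no vanishing Fourier coefficient, so some $\alpha'$ produces $\tilde\beta$ as its first output. Then $\mathbb E_nf_\beta(g_{\alpha'}(Z))>0$, and a suitable multiple of $\alpha'$ achieves $V_n=0$. Hence $\alpha$ is not a best response to $\beta$. ∎

In particular $\mathsf P$ is non-decreasing in $w$, since extra filters can be set to zero.

Let $x_k\in\mathbb C^n$ list the samples of $d^{-1/2}\hat X(k)$. Let $Z_k\in\mathbb C^{n\times w}$ list those of $d^{-1/2}\hat Z^j(k)$, $j\le w$. The matrix $Z_k$ is standard Gaussian, over $\mathbb K=\mathbb R$ if $2k=0$ and over $\mathbb K=\mathbb C$ otherwise. Put
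$$\xi_k=x_k/\|x_k\|,\qquad E_k=\operatorname{range}Z_k\subset\mathbb K^n.$$
Then $\xi_k$ is a uniform unit vector and $E_k$ is a uniform subspace of dimension $\min(w,n)$. All these objects are independent, except that changing $k$ to $-k$ conjugates them.

In the Fourier basis, $\Pi_s$ multiplies the entry $(k,l)$ by $p$ if $k\equiv l\pmod p$, and by $0$ otherwise. Set $Z_k\hat\alpha(k)=\|x_k\|y_k$. We find that $\mathcal A_n\neq\emptyset$ if and only if the following system has a solution:
$$y_k\in E_k,\qquad y_{-k}=\bar y_k,\qquad\langle y_k,y_l\rangle=\langle\xi_k,\xi_l\rangle\quad\text{whenever }k\equiv l\pmod p.\tag{2}$$
So $\mathsf P$ depends neither on $\alpha^\circ$ nor on $\mathcal B$. For $s=1$ the system only asks for unit vectors, and $\mathsf P=1$.

A *class* is a residue class modulo $p$ in $\mathbb Z_d$. It consists of $s$ frequencies that the stride aliases together. At most two classes are stable under $k\mapsto-k$. We call these *symmetric* and the others *generic*. In a generic class the pairs $(\xi_k,E_k)$ are independent and complex, and a solution gives one for the opposite class by conjugation. Thus (2) can be solved class by class.

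The same decomposition gives $\dim\mathcal S\le d(s+1)/2$, to be compared with $\dim\mathcal A=wd$. Also, the class of $0$ is a copy of the whole problem for $d=s$, so
$$\mathsf P(n,d,s,w)\le\mathsf P(n,s,s,w).\tag{3}$$

### 2.3 Random subspaces

Let $B(j,n)$ denote the squared norm of the projection of a unit vector of $\mathbb K^n$ on a $j$-dimensional subspace, when one of the two is uniform and the other is fixed. It is stochastically increasing in $j$ and decreasing in $n$. We use four standard facts.

**(F1)** For $0<\delta<1$, we have $\mathbb P(|nB(j,n)-j|\ge\delta j)\le2e^{-c\delta^2j}$. Over $\mathbb C$, we have $\mathbb P(nB(j,n)\ge x)\le e^{-x}(ex/j)^j$ for $x>j$ (Dasgupta and Gupta, 2003, Lemma 2.2).

**(F2)** For $w\le n$, the singular values of a standard Gaussian $n\times w$ matrix lie within $C(\sqrt w+t)$ of $\sqrt n$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1, whose proof also works over $\mathbb C$). For $n=w\to\infty$, its norm is $(2+o(1))\sqrt w$ in probability (Bai and Silverstein, 2010, Chapter 5).

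**(F3)** A centered $a$-Lipschitz function on the unit sphere of $\mathbb C^n$ is sub-Gaussian with variance proxy $Ca^2/n$ (Vershynin, 2018, Theorem 5.1.4).

**(F4)** Suppose the joint law of a subspace $E$ and a vector $u$ is invariant under a compact group of isometries. Then the law of $E$ given $u$ is invariant under the stabilizer of $u$.

The next lemma is the basic step of our constructions.

**Lemma 1.** *Let $E,F\subset\mathbb K^n$ be subspaces of dimensions $w$ and $r<w$, and let $b\in F\setminus\{0\}$. Put*
$$\mathcal H=\mathbb Kb\oplus F^\perp,\qquad\theta=\|P_{E\cap\mathcal H}b\|^2/\|b\|^2.$$
*If $\theta>0$, the shortest $y\in E$ with $P_Fy=b$ has $\|y\|^2=\|b\|^2/\theta$. If $\theta\ge\|b\|^2$, there is such a $y$ of norm one. If $E$ is random and its law is invariant under the isometries fixing $\mathcal H^\perp$ pointwise, then $\theta$ stochastically dominates $B(w-r,n)$.*

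*Proof.* The condition $P_Fy=b$ means that $y\in\mathcal H$ and $\langle b,y\rangle=\|b\|^2$. The shortest solution is a multiple of $P_{E\cap\mathcal H}b$, which gives its norm. Adding a vector of $E\cap F^\perp\ne\{0\}$ produces any larger norm. Finally, $E\cap\mathcal H$ has dimension at least $w-r$, and under the last hypothesis it is uniform in $\mathcal H$ given its dimension. ∎

## 3 Existence of consistent Nash equilibrium

### 3.1 Arbitrary stride

Applying Lemma 1 to one frequency after another solves a class once the width exceeds twice the stride.

**Lemma 2.** *Let $0<\varepsilon\le1$, $s\ge2$ and $(2+\varepsilon)s\le w<n$. The equations (2) of any given class have a solution with probability at least $1-Cse^{-c_\varepsilon w}$, where $c_\varepsilon>0$ depends only on $\varepsilon$.*

Appendix A contains the proof. The next theorem combines this lemma with two obstructions. The first is a dimension count. The second comes from the most correlated pair of aliased frequencies.

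**Theorem 1.** *Let $s\ge2$, $r=\min(n,s)$ and $0<\varepsilon\le1$.*

1. *If $w<r-\frac{r(r-1)}{2s}$, and in particular if $w\le r/2$, then $\mathsf P=0$.*
2. *If $w\le cn$, then $\mathsf P\le\exp\big(-\frac{d-6}{16}e^{-Cw}\big)$.*
3. *If $w\ge n$, then $\mathsf P=1$. If $w\ge(2+\varepsilon)s$, then $\mathsf P\ge1-Cde^{-c_\varepsilon w}$.*

*Consequently, as $d\to\infty$ with $n,s,w$ depending arbitrarily on $d$,*
$$\mathsf P\to0\ \text{ if }w\le c\min(n,s+\log d),\qquad\mathsf P\to1\ \text{ if }w\ge C\min(n,s+\log d).$$

*Proof.* For part 1, by (3) we may take $d=s$, so that the condition is $\Sigma_{\alpha,n}=\Sigma_n$. The positive semidefinite $s\times s$ matrices of rank $r$ form a manifold of dimension $rs-r(r-1)/2$. The map $A\mapsto A^\top A$ is a submersion from the full-rank $n\times s$ matrices onto this manifold, so $\Sigma_n$ has a density on it. Given the samples of $Z$, the image of the polynomial map $\alpha\mapsto\Sigma_{\alpha,n}$ has Hausdorff dimension at most $ws$. It therefore misses $\Sigma_n$ almost surely.

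For part 2, consider the $d$ pairs $(k,l)$ with $l=k+p$. For all but at most six of them, the four frequencies $\pm k,\pm l$ are distinct. Each such set of four meets at most eight pairs. We can therefore select at least $(d-6)/8$ pairs whose sets are disjoint.

For each selected pair, (2) requires $|\langle\xi_k,\xi_l\rangle|\le\|P_{E_k}P_{E_l}\|$. These requirements are independent, and $\mathbb P(|\langle\xi_k,\xi_l\rangle|^2>\tau)=(1-\tau)^{n-1}$. Hence, for every $\tau\in(0,1)$,
$$\mathsf P\le\exp\Big(-\frac{d-6}8\,(1-\tau)^{n-1}\,\mathbb P\big(\|P_{E_k}P_{E_l}\|^2\le\tau\big)\Big).\tag{4}$$
If the columns of $Q_k$ are an orthonormal basis of $E_k$, then
$$\|P_{E_k}P_{E_l}\|\le\|Q_k^*Z_l\|/\sigma_{\min}(Z_l),\tag{5}$$
and $Q_k^*Z_l$ is a standard Gaussian $w\times w$ matrix. By (F2), the probability in (4) is at least $1/2$ for $\tau=C_1w/n$, with $C_1$ an absolute constant. For $c$ small we have $\tau\le1/2$, so $(1-\tau)^{n-1}\ge e^{-2C_1w}$.

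For part 3, if $w\ge n$ take $y_k=\xi_k$. Otherwise apply Lemma 2 to the at most $d/s$ classes.

The first limit follows from part 1 when $s\ge\log d$, and from part 2 otherwise. The second follows from part 3. ∎

**Remark 1.** With $w=1$, part 1 extends the non-existence theorem of Zhang (2022) to every stride $s\ge2$ and to odd $d$. With $s=d$, part 3 shows that a stationary generator can match $\Sigma_n$ exactly, contrary to the remark recalled in the introduction. The width needed does not grow with $n$.

### 3.2 Small stride

At stride $2$, two channels already give more parameters than moments. Yet for any fixed width and all large $n$, Theorem 1 makes $\mathsf P$ exponentially small in $d$. We now locate the transition exactly.

**Theorem 2.** *Let $d\to\infty$ with $2\le s=o(\log d)$ and $n/\log d\to\infty$. For every fixed $\varepsilon\in(0,\frac14)$,*
$$\mathsf P\to0\ \text{ if }w\le(\tfrac14-\varepsilon)\log d,\qquad\mathsf P\to1\ \text{ if }w\ge(\tfrac14+\varepsilon)\log d.$$

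The constant comes from pairs of frequencies. The largest aliased correlation in the data is about $\sqrt{\log d/n}$, and two subspaces can supply a correlation of about $2\sqrt{w/n}$. The work is to show that there is no further obstruction, although each $y_k$ must satisfy $s-1$ equations at once.

The first lemma, proved in Appendix B, controls the data. For a generic class, label the frequencies $1,\dots,s$. Write $G=(\langle\xi_k,\xi_l\rangle)_{k,l}=I+G_++G_+^*$, with $G_+$ strictly upper triangular.

**Lemma 3.** *Fix $\delta>0$. In the regime of Theorem 2, with probability tending to one, every generic class satisfies*
$$\|G_+\|\le\delta,\qquad\max_k\sum_{l\ne k}|G_{lk}|^2\le(1+\delta)\frac{\log d}n.\tag{6}$$

One application of Lemma 1 creates a correlation of about $\sqrt{w/n}$, which is half of what we need. We will therefore visit each subspace several times. The second lemma shows that a subspace can be reused at the cost of a few dimensions.

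Let $E_1,\dots,E_s$ be independent uniform $w$-dimensional subspaces of $\mathbb C^n$, and let $k(t)\in\{1,\dots,s\}$ be congruent to $t$ modulo $s$. We generate vectors $u_t$ for $1\le t<w$. Write $U_t=\operatorname{span}(u_1,\dots,u_t)$, with $U_t=\{0\}$ for $t\le0$. At step $t$, a vector
$$b_t\in U_{t-1}\cap U_{t-s}^\perp$$
is chosen as a measurable function of $u_1,\dots,u_{t-1}$. Then $u_t$ is drawn uniformly from the sphere
$$\{u\in E_{k(t)}:\|u\|=1,\ P_{U_{t-1}}u=b_t\}.$$
If this set is empty, the step *fails*, and $u_t$ is drawn in the same way with $b_t$ replaced by $0$. Whether the step failed can be read from $u_1,\dots,u_t$.

**Lemma 4.** *Given $u_1,\dots,u_{t-1}$, step $t$ fails with probability at most $\mathbb P(B(w-t,n)<\|b_t\|^2)$.*

*Proof.* Let $\mathcal U_t$ be the group of unitary maps fixing $U_t$ pointwise. We claim that, given $u_1,\dots,u_t$, the subspaces are independent, and the law of $E_{k(j)}$ is $\mathcal U_j$-invariant for $t-s<j\le t$.

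The claim holds for $t=0$. Assume it for $t-1$ and condition on $u_1,\dots,u_{t-1}$. The rule producing $u_t$ uses only $E_{k(t)}$. Conditioning on $u_t$ therefore preserves independence and leaves the laws of the other subspaces unchanged. The law of $E_{k(t)}$ is invariant under $\mathcal U_{t-s}\supset\mathcal U_{t-1}$, and the rule is $\mathcal U_{t-1}$-equivariant. By (F4), the law of $E_{k(t)}$ given $u_t$ is $\mathcal U_t$-invariant. This proves the claim.

Just before step $t$, the law of $E_{k(t)}$ is thus $\mathcal U_{t-s}$-invariant. If $b_t=0$, the step cannot fail. Otherwise $\mathcal H=\mathbb Cb_t\oplus U_{t-1}^\perp$ is orthogonal to $U_{t-s}$, so Lemma 1 applies with $F=U_{t-1}$. ∎

*Proof of Theorem 2.* Write $L=\log d$.

**Non-existence.** By monotonicity take $w=\lfloor(\frac14-\varepsilon)L\rfloor$. By (5) and (F2), $\|P_{E_k}P_{E_l}\|^2\le(4+o(1))w/n$ with probability tending to one. Taking $\tau=(1-2\varepsilon)L/n$ in (4) gives $\mathsf P\le\exp(-d^{2\varepsilon-o(1)})$.

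**Existence.** Take $w=\lceil(\frac14+\varepsilon)L\rceil$. By Lemma 2, the symmetric classes are solvable with probability tending to one. Fix an integer $T$ large and $\delta\in(0,\frac14)$ small, so that $\lambda=T/(2T-1)$ satisfies
$$\lambda^2\,\frac{1+\delta}{1-4\delta}\le\frac14+\frac\varepsilon2.$$
Condition on data satisfying (6). By Lemma 3 and a union bound, it suffices to solve each generic class with probability at least $1-d^{-2}$.

Define a Hermitian $sT\times sT$ matrix $\Gamma$ by
$$\Gamma_{tt}=1,\qquad\Gamma_{jt}=\lambda G_{k(j)k(t)}\ \text{ if }0<|t-j|<s,\qquad\Gamma_{jt}=0\ \text{ if }|t-j|\ge s.$$
Suppose that vectors $u_t\in E_{k(t)}$, $t\le sT$, have Gram matrix $\Gamma$. Set
$$y_k=T^{-1/2}\sum_{t:\,k(t)=k}u_t\in E_k.$$
The terms of this sum are orthonormal, so $\|y_k\|=1$. For $k\ne l$, exactly $2T-1$ pairs $(j,t)$ satisfy $k(j)=k$, $k(t)=l$ and $|t-j|<s$. Therefore
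$$\langle y_k,y_l\rangle=\frac{2T-1}T\,\lambda\,G_{kl}=G_{kl},$$
and the class is solved exactly.

We look for such vectors with the process of Lemma 4. Suppose that $u_1,\dots,u_{t-1}$ have the required inner products. Let $b_t$ be the vector in their span with $\langle u_j,b_t\rangle=\Gamma_{jt}$ for all $j<t$. It is orthogonal to $U_{t-s}$, as the process requires.

The matrix $\Gamma-I$ is block tridiagonal. Its diagonal blocks are $\lambda(G_++G_+^*)$, and its off-diagonal blocks are $\lambda G_+^*$ and $\lambda G_+$. Hence $\|\Gamma-I\|\le4\delta$. So $b_t$ is well defined, and by (6),
$$\|b_t\|^2\le\frac1{1-4\delta}\sum_{j<t}|\Gamma_{jt}|^2\le\Big(\frac14+\frac\varepsilon2\Big)\frac Ln.\tag{7}$$

We call these $sT$ steps an *attempt*. After a failure, the attempt is completed with $b_t=0$. We run $M$ attempts in succession within one process, where $M$ is a constant. In each attempt, $b_t$ is defined from the vectors of that attempt only. By induction those vectors are orthogonal to all vectors of earlier attempts, so $b_t\perp U_{t-s}$ still holds.

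There are $MsT=o(L)$ steps in total. Thus $w-t\ge(\frac14+\frac{3\varepsilon}4)L$ throughout, for large $d$. By Lemma 4, (7) and (F1), each step fails with conditional probability at most $2d^{-2a}$, where $a>0$ depends only on $\varepsilon$. Each attempt therefore contains a failure with conditional probability at most $2sTd^{-2a}\le d^{-a}$. With $M=\lceil2/a\rceil$, some attempt succeeds with probability at least $1-d^{-2}$. ∎

### 3.3 Large stride

When $s\gg\log d$, the obstruction from pairs is negligible. One might expect the dimension count $w\approx s/2$ to become the true threshold for large samples. It does not.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $d$, all $s\ge2$ dividing $d$ and all $w\le(\frac12+c)s$,*
$$\limsup_{n\to\infty}\mathsf P(n,d,s,w)\le Ce^{-cs^2}.$$

The proof, in Appendix C, shows that the correlation matrices available to the generator occupy exponentially less volume than the typical correlation matrices of the data.

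**Remark 2.** Consider the real and complex discriminators ($s=d$), and let $n\to\infty$ and then $d\to\infty$. Theorems 1 and 3 place the transition between $(\frac12+c)d$ and $(2+o(1))d$ channels. We have not determined the constant, nor shown that one exists.

### 3.4 Consistency

Channels that help the generator fit sampling noise can also make it overfit. We measure the error by
$$\operatorname{err}(\alpha)=\max_k\Big|\frac{\|\hat\alpha(k)\|^2}{|\hat\alpha^\circ(k)|^2}-1\Big|.$$
This is the relative version of the spectral-norm covariance error of Zhang (2022). We call a sequence of games *well posed* if $\mathsf P\to1$ and $\sup_{\alpha\in\mathcal A_n}\operatorname{err}(\alpha)\to0$ in probability. Unlike the definition in that paper, this asks for existence with probability tending to one, and for consistency of every equilibrium.

**Theorem 4.** *Let $d\to\infty$, with $n$, $w$ and $s\ge2$ depending on $d$. The games are well posed if and only if $\mathsf P\to1$ and $w=o(n)$. In particular, some choice of width makes them well posed if and only if $n/(s+\log d)\to\infty$.*

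*Proof.* Every $\alpha\in\mathcal A_n$ satisfies $\|Z_k\hat\alpha(k)\|=\|x_k\|$. Apply (F2) to $Z_k$ and to $x_k/\hat\alpha^\circ(k)$. If $\sqrt w+t\le c\sqrt n$, then with probability at least $1-4de^{-t^2}$,
$$\sup_{\alpha\in\mathcal A_n}\operatorname{err}(\alpha)\le C(\sqrt w+t)/\sqrt n.\tag{8}$$
If $\mathsf P\to1$ and $w=o(n)$, part 2 of Theorem 1 gives $\log d=O(w)=o(n)$. Then (8) with $t=\sqrt{2\log d}$ shows that the games are well posed.

Conversely, assume they are well posed. If $w>n$, then $Z_0$ has a kernel and the error is unbounded on $\mathcal A_n$. So eventually $w\le n$. When (2) is solvable, take the lexicographically first point of its compact solution set. This point depends only on $(\xi_k,E_k)_k$. Let $\alpha$ be the corresponding generator.

Write $Z_0=QA$, where $Q$ is an orthonormal basis chosen as a function of $E_0$. Given $E_0$, the law of $A$ is invariant under left multiplication by orthogonal matrices, and $A^\top A=Z_0^\top Z_0$ is Wishart. Hence $AA^\top$ is a $w\times w$ Wishart matrix with $n$ degrees of freedom, independent of $E_0$. With the unit vector $v=Q^\top y_0$,
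$$\|\hat\alpha(0)\|^2=\|x_0\|^2\,v^\top(AA^\top)^{-1}v.$$
The reciprocal of $v^\top(AA^\top)^{-1}v$ has law $\chi^2_{n-w+1}$ (Muirhead, 1982, Theorem 3.2.12). Given solvability, $\|\hat\alpha(0)\|^2/|\hat\alpha^\circ(0)|^2$ is therefore a ratio $\chi^2_n/\chi^2_{n-w+1}$ of independent variables. It tends to $1$ in probability only if $w=o(n)$.

The last assertion now follows from Theorem 1. ∎

**Remark 3.** For fixed $d$ and $n\to\infty$, part 3 of Theorem 1 and (8) with $t=\sqrt w$ show that any width with $w\to\infty$ and $w=o(n)$ gives well-posed games. This holds for all three discriminators of Zhang (2022).

## 4 Local stability of gradient descent-ascent

Take $\mathcal B=(\mathbb R^d)^m$ and fix any ratio $\kappa>0$. Gradient descent-ascent with step size $\eta$ is
$$\alpha^+=\alpha-\eta\nabla_\alpha V_n(\alpha,\beta),\qquad\beta^+=\beta+\kappa\eta\nabla_\beta V_n(\alpha,\beta).$$
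Call $\beta$ *separating* if $\mathcal L_\beta:H\mapsto(\langle\tilde\beta_\ell,H\tilde\beta_\ell\rangle)_\ell$ is injective on $\mathcal S$. The functionals $H\mapsto b^\top Hb$ span the dual of $\mathcal S$, so almost every $\beta$ is separating when $m\ge\dim\mathcal S$.

The following is a standard type of stability statement near a manifold of equilibria (cf. Nagarajan and Kolter, 2017). Here the required non-degeneracy of the generator is automatic.

**Proposition 2.** *Let $n\ge s$. Almost surely, every Nash equilibrium with separating $\beta$ has a neighborhood from which gradient descent-ascent, for all small $\eta$, converges linearly to a Nash equilibrium.*

*Proof.* The matrix $\Pi_s\Sigma_n$ consists of independent real or complex $s\times s$ Wishart blocks with $n\ge s$ degrees of freedom. So it has a density on $\mathcal S$. By Sard's theorem, it is almost surely a regular value of $\alpha\mapsto\Pi_s\Sigma_{\alpha,n}$. The differential $DH_\alpha$ is then onto at every $\alpha\in\mathcal A_n$.

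By (1), $V_n=\|\mathcal L_\beta H_\alpha\|^2$ and $\nabla_\alpha V_n=2(DH_\alpha)^*\mathcal L_\beta^*\mathcal L_\beta H_\alpha$. Near the equilibrium, with constants depending on it and on $\kappa$,
$$cV_n\le\|\nabla_\alpha V_n\|^2\le CV_n,\qquad\|\nabla_\beta V_n\|\le CV_n,\qquad\|H_\alpha\|^2\le CV_n.$$
Taylor's formula gives $V_n^+\le(1-c\eta+C\eta V_n+C\eta^2)V_n\le(1-c\eta/2)V_n$, when $V_n$ and $\eta$ are small. Each step has length at most $C\eta\sqrt{V_n}$, so the total length is at most a constant times the initial $\sqrt{V_n}$. A trajectory started close enough therefore stays where these bounds hold, and converges linearly to a point with $H_\alpha=0$. ∎

## 5 Conclusion

The existence of Nash equilibrium in a finite-sample GAN is not determined by the distributions that the generator represents, nor by a count of its parameters. Generators of all widths define the same stationary model. One channel suffices against an invariant discriminator, while stride $2$ already requires about $\frac14\log d$ channels when $n\gg\log d$. In general, the widths that give a well-posed game lie between $s+\log d$ and $n$ in order of magnitude.

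Two questions remain open. The first is the sharp constant when $s$ is not small compared with $\log d$. The second is whether gradient descent-ascent from a random start finds these equilibria as soon as they exist, since our convergence result is only local.

## Appendix A. Proof of Lemma 2

We treat the frequencies of the class in turn. In a symmetric class, $k$ and $-k$ are treated together. It suffices to show that each step fails with conditional probability at most $Ce^{-c_\varepsilon w}$.

Suppose that $r<s$ frequencies have been treated. Let $F$ and $F_\xi$ be the spans of the corresponding $y_l$ and $\xi_l$. Both have dimension $r$ almost surely. Let $U:F_\xi\to F$ be the isometry with $U\xi_l=y_l$. For the next frequency $k$, the equations involving earlier frequencies say that
$$P_Fy_k=b,\qquad b=UP_{F_\xi}\xi_k.$$
Let $y^0\in E_k$ be the shortest solution, with $y^0=0$ if $b=0$.

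The pair $(\xi_k,E_k)$ is independent of the past. Put $j=\lfloor w/(2+\varepsilon)\rfloor$. Then $j\ge s$, $j\ge w/6$ and $w-j\ge(1+\varepsilon)j$. The variable $\|b\|^2$ is stochastically dominated by $B(j,n)$, and the variable $\theta$ of Lemma 1 dominates $B(w-j,n)$. By (F1), for some $\delta>0$ depending only on $\varepsilon$,
$$\|y^0\|^2\le1-\delta\tag{9}$$
except with probability $4e^{-c_\varepsilon w}$. Lemma 1 then gives a unit solution.

This completes the step in a generic class. In a symmetric class, $F$ and $F_\xi$ are stable under conjugation and $U$ commutes with it. If $2k=0$, the same argument applies over $\mathbb R$.

It remains to treat a pair $k\ne-k$ in a symmetric class. Setting $y_{-k}=\bar y_k$ leaves one more equation, namely $y_k^\top y_k=\xi_k^\top\xi_k$. Put
$$\xi'=\xi_k-P_{F_\xi}\xi_k,\qquad y'=y^0-b,\qquad F_1=F+\mathbb Cy^0+\mathbb C\bar y^0,\qquad E'=E_k\cap F_1^\perp.$$
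For any unit $z\in E'$, the vector $y_k=y^0+(1-\|y^0\|^2)^{1/2}z$ has norm one and satisfies $P_Fy_k=b$. The map $U$ preserves the bilinear form, and $z^\top y^0=0$. So the remaining equation becomes
$$z^\top z=\frac{\xi'^\top\xi'-y'^\top y'}{1-\|y^0\|^2}.\tag{10}$$

We have $\dim E'\ge w-s\ge3$, so $E'$ contains a unit vector with $z^\top z=0$. By connectedness and multiplication by phases, the values of $z^\top z$ on the unit sphere of $E'$ fill a disc centered at $0$. Let $\sigma$ be its radius. Polarization gives $|z_1^\top z_2|\le\sigma$ for unit $z_1,z_2\in E'$. Hence $\sigma\ge\|P_{E'}\bar z_1\|$ for every unit $z_1\in E'$.

By (F4), $E'$ is uniform in $F_1^\perp$, given $y^0$ and $\dim E'$. Choose $z_1$ uniformly on its unit sphere. By (F4) again, $E'\cap z_1^\perp$ is uniform in $F_1^\perp\cap z_1^\perp$ given $z_1$. The vector $\bar z_1$ lies in $F_1^\perp$, and its component along $z_1$ lies in $E'$. Thus $\|P_{E'}\bar z_1\|^2$ dominates $B(w-s-1,n)$. As $w-s-1\ge w/4$, (F1) gives $\sigma^2\ge w/(8n)$ except with probability $2e^{-cw}$.

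The laws of $\xi'$ and $y'$ are unitarily invariant in $F_\xi^\perp$ and $F^\perp$, which have dimension at least $n/2$. Under (9), both vectors have norm at most one. On a complex unit sphere, $\zeta\mapsto\zeta^\top\zeta$ is centered and $2$-Lipschitz. By (F3), applied to the directions of $\xi'$ and $y'$,
$$|\xi'^\top\xi'|,\ |y'^\top y'|\le\frac\delta2\sqrt{\frac w{8n}}$$
except with a further probability $Ce^{-c\delta^2w}$. The right side of (10) then has modulus at most $\sigma$, so (10) has a solution. ∎

## Appendix B. Proof of Lemma 3

Write $L=\log d$ and fix a generic class. The $\xi_k$ are the normalized columns of a standard Gaussian $n\times s$ matrix. So $\|G\|$ is at most the squared condition number of that matrix. Since $s=o(n)$, (F2) gives $\mathbb P(\|G\|>2)\le2e^{-cn}$.

For unit $a,b\in\mathbb C^s$,
$$a^*G_+b=\sum_kb_k\langle m_k,\xi_k\rangle,\qquad m_k=\sum_{l<k}a_l\xi_l.$$
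If $\|G\|\le2$, then $\|m_k\|^2\le2$ for all $k$. On that event, the sum is unchanged when its $k$-th term is multiplied by $\mathbf 1\{\|m_k\|^2\le2\}$. The modified terms are martingale differences. By (F3), they are conditionally sub-Gaussian with variance proxies $C|b_k|^2/n$. Their sum therefore exceeds $\delta/2$ in modulus with probability at most $4e^{-c\delta^2n}$.

Let $a$ and $b$ range over a $\frac14$-net of the sphere, of size at most $9^{2s}$. We obtain
$$\mathbb P(\|G_+\|>\delta)\le2e^{-cn}+4\cdot9^{4s}e^{-c\delta^2n}=o(1/d).$$
As $\delta$ is arbitrary, the maximum of $\|G_+\|$ over all generic classes tends to $0$ in probability. In particular $\|G\|\to1$ in probability, uniformly over these classes.

Let $F$ be the span of the $\xi_l$ with $l\ne k$. Then $\sum_{l\ne k}|G_{lk}|^2\le\|G\|\,\|P_F\xi_k\|^2$, and $\|P_F\xi_k\|^2$ has the law of $B(s-1,n)$. Since $s=o(L)$, (F1) gives
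$$\mathbb P\big(nB(s-1,n)\ge(1+\delta/2)L\big)\le d^{-1-\delta/2+o(1)}.$$
A union bound over the $d$ frequencies finishes the proof. ∎

## Appendix C. Proof of Theorem 3

By (3) we may take $d=s$, and by adjusting $C$ we may take $s$ large. Let $h$ be the largest even integer below $s/2$. By monotonicity, it suffices to treat $w=\lfloor(1+\gamma)h\rfloor$ for one absolute constant $\gamma\in(0,1)$. This constant and another, $\eta\in(0,1)$, are chosen at the end. Put
$$N=2h(h-1),\qquad D=2wh,\qquad R=2h.$$
Then $D\ge N$, and $D/N\to1+\gamma$ as $s\to\infty$.

**Step 1: the limit $n\to\infty$.** Let $Q_k=Z_k(Z_k^*Z_k)^{-1/2}$ and write $y_k=Q_kv_k$ for $1\le k\le h$. A solution of (2) gives unit vectors $v_k\in\mathbb C^w$ such that, for $k<l$,
$$v_k^*Q_k^*Q_lv_l=\xi_k^*\xi_l,\qquad v_k^\top Q_k^\top Q_lv_l=\xi_k^\top\xi_l.$$
By the law of large numbers and the central limit theorem,
$$\sqrt{2n}\,\big(Q_k^*Q_l,\ Q_k^\top Q_l,\ \xi_k^*\xi_l,\ \xi_k^\top\xi_l\big)_{k<l}\ \Longrightarrow\ \big(W_{kl},W'_{kl},g_{kl},g'_{kl}\big)_{k<l}.$$
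In the limit, the real and imaginary parts of all entries are independent $\mathcal N(0,1)$ variables.

Let $\mathcal M\subset\mathbb R^D$ be the product of $h$ closed unit balls of $\mathbb C^w$. Define
$$\Phi(v)=(v_k^*W_{kl}v_l,\ v_k^\top W'_{kl}v_l)_{k<l}\in\mathbb R^N.$$
Since $\mathcal M$ is compact, solvability in $\mathcal M$ is a closed condition on the coefficients. Therefore
$$\limsup_{n\to\infty}\mathsf P\le\mathbb P(g\in\Phi(\mathcal M)),$$
where $g\sim\mathcal N(0,I_N)$ is independent of $\Phi$.

**Step 2: covering the image.** Consider the real-bilinear map obtained from $\Phi$ by replacing each right factor $v_l$ with $v'_l$. At a fixed point of $\mathcal M\times\mathcal M$, its coordinates are independent centered Gaussians of variance at most one. Its norm thus exceeds $\sqrt N+t$ with probability at most $e^{-t^2/2}$. In the norm whose unit ball is $\mathcal M$, that ball has a $\frac14$-net of size $9^D$. The supremum of the bilinear map is at most twice its maximum over pairs of net points. Hence, for an absolute constant $C_0$,
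$$\sup_{\mathcal M}\|\Phi\|\le C_0\sqrt N\tag{11}$$
with probability at least $1-e^{-N}$.

For $q\ge3$, the unit ball of $\mathbb R^q$ is covered by at most $(q\log q+q\log\log q+5q)(1+1/\eta)^q$ balls of radius $\eta$ (Rogers and Zong, 1997). By projection, their centers may be taken in the unit ball. So $\mathcal M$ is covered by $e^{o(N)}(1+1/\eta)^D$ deterministic cells $v+\eta\mathcal M$ with $v\in\mathcal M$.

Fix a cell, and let $J$ be the $N\times D$ Jacobian of $\Phi$ at its center $v$. For $z\in\eta\mathcal M$,
$$\Phi(v+z)=\Phi(v)+Jz+\Phi(z).$$
Here $\|z\|\le\eta\sqrt h$, and $\|\Phi(z)\|\le C_0\eta^2\sqrt N$ under (11).

Say that an ellipsoid has matrix $A$ if its support function is $\sqrt{x^\top Ax}$. The sum of ellipsoids with matrices $A$ and $A'$ lies in the one with matrix $(1+\eta)A+(1+1/\eta)A'$. Under (11), the image of the cell therefore lies in a translate of the ellipsoid with matrix
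$$(1+\eta)\eta^2N\,(K+\mu I),\qquad K=\frac hNJJ^\top,\quad\mu=C_0^2\eta.$$
The unit ball of $\mathbb R^N$ has volume at most $(2\pi e/N)^{N/2}$. So this ellipsoid has volume at most
$$\big(2\pi e(1+\eta)\eta^2\big)^{N/2}\det(K+\mu I)^{1/2}.$$

Except with probability $e^{-\eta^2N/4}$, we have $\|g\|^2\ge(1-\eta)N$. On that set, the density of $g$ is at most $(2\pi e)^{-N/2}e^{\eta N/2}$. Summing over cells and using Jensen's inequality gives
$$\mathbb P(g\in\Phi(\mathcal M))\le2e^{-\eta^2N/4}+e^{C\eta N+o(N)}\,\eta^{-(D-N)}\sup_{v\in\mathcal M}\big(\mathbb E\det(K+\mu I)\big)^{1/2}.\tag{12}$$

**Step 3: the determinant.** Since $h$ is even, the pairs $\{k,l\}$ split into $h-1$ perfect matchings. This divides the rows of $J$ into $h-1$ independent *rounds* of $R$ rows.

Consider the row associated with $\operatorname{Re}(v_k^*W_{kl}v_l)$. Its inner product with a direction $z$ has variance
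$$\|v_lz_k^*+z_lv_k^*\|_{\mathrm F}^2\le\|z_k\|^2+\|z_l\|^2+|\langle v_k,z_k\rangle|^2+|\langle v_l,z_l\rangle|^2,$$
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. The other three rows of the pair satisfy the same bound. So the covariances of the rows in one round sum to at most $4I_D$ plus a positive semidefinite matrix of trace at most $4R$.

Let $P$ be a fixed orthogonal projection of $\mathbb R^D$, and let $Y=\sum_a\|PJ_a\|^2$, summed over the rows $J_a$ of one round. Then $\mathbb EY\le4\operatorname{rank}P+4R$. Moreover, $Y$ is a non-negative quadratic form in standard Gaussians. It has operator norm at most $4$, because the two rows built from a matrix $W$ have total squared norm at most $4\|W\|_{\mathrm F}^2$. Gaussian integration by parts gives $\mathbb EY^r\le(\mathbb EY+8(r-1))\,\mathbb EY^{r-1}$. Hence
$$\mathbb EY^r\le\big(4(\operatorname{rank}P+3R)\big)^r,\qquad r\le R.\tag{13}$$

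Let $S$ be a set of $N-j$ rows, of which $r_t$ lie in round $t$ and $i_t$ lie in earlier rounds. Let $P_t$ project on the orthogonal complement of those $i_t$ rows. The principal minor $\det K_S$ is a Gram determinant, so
$$\det K_S\le\prod_t\ \prod_{a\in S,\ a\text{ in round }t}\frac hN\|P_tJ_a\|^2.$$
It vanishes unless $\operatorname{rank}P_t=D-i_t$ for all $t$. In each round with $r_t>0$, apply the arithmetic-geometric mean inequality, and then (13) conditionally on the earlier rounds. As $4h=2R$,
$$\mathbb E\det K_S\le\prod_t\Big(\frac R{r_t}\Big)^{r_t}\Big(\frac{2(D-i_t+3R)}N\Big)^{r_t}\le e^j\prod_{i=1}^{N-j}\frac{2(D+4R-i)}N.$$
The last step uses $(R/r)^r\le e^{R-r}$, and $i_t\ge i-R$ for $i_t<i\le i_t+r_t$.

Let $\Delta=\prod_{i=1}^N2(D+4R-i)/N$. Since $D+4R-i\ge N+1-i$, the bound above is at most $\Delta\,(eN/2)^j/j!$. Expanding in principal minors,
$$\mathbb E\det(K+\mu I)\le\Delta\sum_j\binom Nj\frac{(e\mu N/2)^j}{j!}\le\Delta\sum_j\frac{(e\mu N^2/2)^j}{(j!)^2}\le\Delta\,e^{N\sqrt{2e\mu}}.$$

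**Step 4: choice of constants.** As $s\to\infty$, we have $N^{-1}\log\Delta\to\log2+\int_0^1\log(\gamma+x)\,dx$. The second term of (12) is therefore at most $e^{N(\Psi+o(1))}$, where
$$\Psi=C\sqrt\eta+\gamma\log\frac1\eta+\frac12\Big(\log2+\int_0^1\log(\gamma+x)\,dx\Big).$$
As $\gamma\to0$, $\Psi$ tends to $C\sqrt\eta+\frac12\log(2/e)$. Choose $\eta$ so that this limit is negative, and then $\gamma$ so that $\Psi<0$. Both terms of (12) are then exponentially small in $N$. Since $N\sim s^2/2$, the theorem follows. ∎
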